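\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\title{On the Compression Ratio of the Sliding Window Lempel-Ziv Algorithm for Arc Codings of Rotations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain and Bansal stated that the Sliding Window Lempel-Ziv (SWLZ) algorithm and its fixed shift variant (FSLZ), with a window of size $n$, compress the coding of an irrational rotation to $O(n^{-a}\log n)$ bits per symbol for every $0<a<1$. We give short proofs that do not use the return time estimates of Kim and Park. For SWLZ, comparing the sequence with a single shift of itself gives the stronger bound $O(n^{-1}\log n)$ for every irrational angle, coding arc and starting point. For FSLZ with blocks of length $\lfloor n^a\rfloor$, we prove the stated bound under a Diophantine condition on the angle and the arc. This condition holds almost everywhere, and we show that it is necessary. We also give a short proof of their SWLZ bound for general ergodic processes, under their assumptions on the return time.
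\end{abstract}

\section{Introduction}
Return times entered the study of string matching codes through the work of Wyner and Ziv~\cite{WZ89} and of Ornstein and Weiss~\cite{OW}. Wyner and Ziv~\cite{WZ94} used them to show that the Sliding Window Lempel-Ziv (SWLZ) algorithm is optimal in expectation for stationary ergodic sources. Jacob and Bansal~\cite{Jacob} gave an almost sure version of their argument and introduced a fixed shift variant (FSLZ).

Jain and Bansal~\cite{JB,JB2} studied how fast the compression ratio tends to zero with the window size $n$ when the entropy is zero. Their main result is the bound $O(n^{-a}\log n)$, for every $0<a<1$, for sequences generated by an irrational rotation. They also gave a general form of it under an assumption on the tail of the return time. Their proof uses the return time theorem of Kim and Park~\cite{KP} and a tail estimate quoted from the proofs in that paper. For SWLZ it then forms a family of shifted block partitions, selects the best one, and sorts the phrases by their position relative to its blocks. Shifted partitions also appear in the recent universality proof of Wu~\cite{Wu}.

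In this paper we do without these tools. For rotations we need only Dirichlet's approximation theorem and equidistribution, and for general processes only the ergodic theorem. Our Results 1--4 are numbered as in~\cite{JB}. The principal one, Result 3, gives SWLZ the exponent $a=1$ for every irrational rotation coded by an arc. Results 2 and 4 are the general bounds under the assumptions of~\cite{JB}, except that Result 4 no longer needs total ergodicity.

Two hypotheses must be made explicit. First, we take the coding set to be an arc, because both rotation bounds fail for some Borel sets. Second, the FSLZ bound is worded in~\cite{JB} for any irrational rotation, although its block length is derived there for angles of Diophantine type one. The unrestricted statement is false. We prove it for exactly those angles and arcs for which it is true. For Sturmian codings, these are the angles of type one.

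Several of our ingredients are known. The maximality of greedy phrases is used in~\cite{LZ76,WZ94}, and cutting a copy at its mismatches is a familiar way to count phrases; see~\cite{Bathie}. Best and Peres~\cite{BP} bound edit distances using the fact that nearby orbits of a rotation are coded differently only near the ends of the arc. The proof of Result 4 adapts the idea of Raskhodnikova, Ron, Rubinfeld and Smith~\cite{RRRS} of charging short phrases to the words that surround them. Our Diophantine condition is modeled on condition (D) of Kim~\cite{Kim}, who derives uniform recurrence from it for interval exchanges.

Section II explains the idea. Section III contains the definitions and two facts on return times. Sections IV-A and IV-B treat FSLZ and SWLZ; the latter uses neither theorem of Section III. Section IV-C justifies the two hypotheses and is not needed for any upper bound. Section V concludes.

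\section{Motivation}
Suppose that $x_i=x_{i-q}$ for all $i$, where $q$ is at most the window size $n$. Then SWLZ sends everything after the first window as one phrase. If the equality fails at a few positions, the encoder can still copy from $q$ places back between two failures, so each failure causes at most two more phrases.

A rotation coded by an arc is nearly periodic in this sense. For every $n$ there is a $q\le n$ whose failures have frequency at most $2/n$. There are thus at most about four phrases per $n$ symbols, and they cost $O(\log n)$ bits each on average. Section IV-B carries out this count.

\section{Return Times and Match Lengths}
Let $x=\{x_i\}_{-\infty}^{\infty}$ be a realization of a stationary process with law $P$ over a finite alphabet $A$. Logarithms are to base 2, and $\beta=\lceil\log|A|\rceil$. The return time and the match length are
\begin{align*}
R_L&=\min\{k\ge1: x_1^L=x_{1-k}^{L-k}\},\\
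M_n&=\sup\{L: R_L\le n\}.
\end{align*}
Call an interval $I$ of positions \emph{matched} if there is a $k\in\{1,\dots,n\}$ with $x_i=x_{i-k}$ for all $i\in I$. Thus $[1,L]$ is unmatched exactly when $R_L>n$. An interval containing an unmatched interval is itself unmatched.

The general setting of~\cite{JB} is that, almost surely,
\begin{equation}\label{law}
\lim_{L\to\infty}\frac{\log R_L}{f(L)}=c,
\end{equation}
where $0<c<\infty$ and $f$ is invertible and increases to infinity. For $\epsilon>0$, the associated block length is
\begin{equation}\label{Lo}
L_o=\Big\lfloor f^{-1}\Big(\frac{\log n}{c+\epsilon}\Big)\Big\rfloor .
\end{equation}
Our compression bounds do not use the match length law of~\cite{JB}, but we include it for completeness. The sandwich argument given there requires $f(L+1)/f(L)\to1$, which is added as a hypothesis in~\cite{JB2}. A classical identity for the expected number of distinct words shows that this is automatic.

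\noindent\textbf{Theorem 1:} For a stationary process satisfying Eq.~(\ref{law}), $\log n/f(M_n)\to c$ almost surely.

\noindent\textbf{Proof of Theorem 1:} Let $V_L$ be the number of distinct words of length $L$ starting at positions $1,\dots,m$. The word at position $i$ differs from the earlier ones with probability $P(R_L\ge i)$, so $\mathbb{E}V_L=\mathbb{E}\min(R_L,m)$. Since $V_{L+1}\le|A|V_L$,
\[
P(R_{L+1}\ge m)\le|A|\,\mathbb{E}\min(R_L/m,1).
\]
Take $0<\epsilon<c$ and $m=\lceil2^{(c+\epsilon)f(L)}\rceil$. By Eq.~(\ref{law}), the right side tends to 0, while $R_{L+1}\ge2^{(c-\epsilon)f(L+1)}$ with probability tending to 1. Hence $(c-\epsilon)f(L+1)\le(c+\epsilon)f(L)$ for large $L$, and so $f(L+1)/f(L)\to1$.

Almost surely, $L=M_n$ is finite, tends to infinity and satisfies $R_L\le n<R_{L+1}$. Take logarithms and divide by $f(L)$. \hfill$\blacksquare$

We now turn to rotations. Let $\theta$ be irrational, and let $E=[0,\alpha)$, $0<\alpha<1$, be an arc of $\mathbb{R}/\mathbb{Z}$. A point $y$ generates the sequence with $x_i=0$ if $y+(i-1)\theta\in E$ and $x_i=1$ otherwise. For uniformly distributed $y$ this process is stationary and totally ergodic, that is, ergodic under every positive power of the shift. Write $\|v\|$ for the distance from $v$ to the nearest integer. We use two classical facts.
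\begin{itemize}
\item \emph{Dirichlet's theorem:} for every $n\ge1$ there are coprime integers $p,q$ with $1\le q\le n$ and $|q\theta-p|<1/n$.
\item \emph{Equidistribution:} every orbit visits every arc with frequency equal to the length of the arc.
\end{itemize}

The rest of this section is needed only for FSLZ. The \emph{cut points} of order $L$ are $-j\theta$ and $\alpha-j\theta$, $0\le j<L$. They divide the circle into half-open \emph{cells}, on each of which $x_1^L$ is a constant function of $y$. Let $\Delta_L$ be the least distance between two distinct cut points.

\noindent\textbf{Condition (D):} For every $t>1$ there is a $\kappa>0$ such that $\Delta_L\ge\kappa L^{-t}$ for all $L\ge1$.

The distances in question have the form $\|j\theta\|$ or $\|\alpha+j\theta\|$ with $|j|<L$. So (D) requires $\theta$ to be of \emph{type one}, meaning that $\inf_{j\ge1}j^t\|j\theta\|>0$ for every $t>1$. This is the condition $\eta(\theta)=1$ of~\cite{JB}, and it holds for almost every $\theta$. For such $\theta$, (D) holds in each of the following cases:
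\begin{itemize}
\item for the Sturmian codings $\alpha\equiv\pm\theta \pmod 1$, where all distances have the form $\|j\theta\|$ with $|j|\le L$;
\item for rational $\alpha$ with denominator $d$, since $\|\alpha+j\theta\|\ge\|dj\theta\|/d$;
\item for almost every $\alpha$, by the Borel-Cantelli lemma, since $\{\alpha:\|\alpha+j\theta\|<|j|^{-t}\}$ has measure at most $2|j|^{-t}$.
\end{itemize}

\noindent\textbf{Theorem 2:} Assume (D), and let $0<a<1$ and $L=\lfloor n^a\rfloor$. If $n$ is large enough, then $R_L\le n$ for every $y$.

\noindent\textbf{Proof of Theorem 2:} Take $p,q$ from Dirichlet's theorem. For $1\le k\le q$, the point $y-k\theta$ is at distance less than $1/q$ from $y-kp/q$, and the latter points form a grid of spacing $1/q$. So every arc of length $3/q$ contains some $y-k\theta$ with $1\le k\le n$.

Choose $t>1$ with $at<1/t$. By (D),
\[
\kappa(2q)^{-t}\le\Delta_{q+1}\le\|q\theta\|<1/n .
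\]
Thus $3/q=O(n^{-1/t})$, whereas every cell of order $L$ has length at least $\kappa n^{-at}$. For large $n$, the cell of $y$ therefore contains one of these points $y-k\theta$, and then $x_1^L=x_{1-k}^{L-k}$. \hfill$\blacksquare$

\section{Convergence Rate of the Compression Ratio}
Each algorithm encodes $x_1^N$ with a window of size $n$. As in~\cite{JB}, we let $N\to\infty$ first. The compression ratios $\rho_{FS}$ and $\rho_{SW}$ are the upper limits of the number of bits sent divided by $N$. The $O$ notation refers to $n\to\infty$.

\subsection{The Fixed Shift Variant (FSLZ)}
Given a block length $L$, the algorithm has three steps.
\begin{enumerate}
\item \emph{Initialization}: Send $x_1^n$ using $\beta$ bits per symbol.
\item \emph{Matching}: Divide $[n+1,N]$ into consecutive blocks of length $L$ and a shorter remainder. Test whether each block is matched.
\item \emph{Coding}: Spend $1+\lceil\log n\rceil$ bits on a matched block, $1+\beta L$ bits on an unmatched block, and $\beta$ bits per symbol on the remainder.
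\end{enumerate}
If $u$ is the upper limit of the fraction of unmatched blocks, then
\begin{equation}\label{FS}
\beta u\le\rho_{FS}\le\frac{1+\lceil\log n\rceil}{L}+\beta u .
\end{equation}
Theorem 2 holds for every starting point, so it makes every block matched. Thus $u=0$, which proves the following.

\noindent\textbf{Result 1:} Consider an irrational rotation and an arc satisfying (D). Let $0<a<1$ and $L=\lfloor n^a\rfloor$. For all large $n$ and every starting point,
\[
\rho_{FS}\le\frac{1+\lceil\log n\rceil}{\lfloor n^a\rfloor}=O\Big(\frac{\log n}{n^a}\Big).
\]

For a general totally ergodic process we argue as in~\cite{JB}. The ergodic theorem for the $L$-th power of the shift gives $u=P(R_L>n)$ almost surely. The assumption made in~\cite{JB} is the following.

\noindent\textbf{Assumption 1:} With $L_o$ as in Eq.~(\ref{Lo}),
\[
P(R_{L_o}>n)=O\big((\log n)/L_o\big).
\]

Substituting this in Eq.~(\ref{FS}) gives the general bound.

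\noindent\textbf{Result 2:} For a stationary totally ergodic process satisfying Assumption 1, FSLZ with block length $L_o$ has $\rho_{FS}=O((\log n)/L_o)$ almost surely.

\subsection{The Sliding Window Algorithm (SWLZ)}
Here the lengths adapt to the sequence.
\begin{enumerate}
\item \emph{Initialization}: Send $x_1^n$ using $\beta$ bits per symbol.
\item \emph{Matching}: Divide $[n+1,N]$ into \emph{phrases} from left to right. Each phrase is the longest matched interval that starts at the first unused position and ends no later than $N$. If there is none, the phrase is that single position.
\item \emph{Coding}: A matched phrase of length $\ell$ costs
\[
1+\min\{\beta\ell,\ \lceil\log n\rceil+\gamma\log(\ell+1)\}
\]
bits, where $\gamma$ is the constant of the integer code in~\cite{WZ94}. An unmatched position costs $1+\beta$ bits.
\end{enumerate}
The first observation restates the matching rule.

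\noindent\textbf{Observation 1:} If $[s,t]$ is a phrase other than the last, then $[s,t+1]$ is unmatched.

The second follows from $\log(\ell+1)\le\log(2L)+\log(\ell/L)$ and $\log v\le v$.

\noindent\textbf{Observation 2:} For any $L\ge1$, a phrase of length $\ell$ costs at most $K_L+\gamma\ell/L$ bits, where
\[
K_L=1+\beta+\lceil\log n\rceil+\gamma\log(2L).
\]

Consider a rotation coded by an arc. By Dirichlet's theorem, choose $1\le q\le n$ with $\|q\theta\|<1/n$. Call $i$ a \emph{defect} if $x_i\ne x_{i-q}$, and let $D_N$ count the defects in $[1,N]$. At a defect, the point $y+(i-1)\theta$ belongs to exactly one of $E$ and $E+q\theta$. It therefore lies in one of two fixed arcs of length $\|q\theta\|$, one at each end of $E$. By equidistribution,
\[
\limsup_{N\to\infty}D_N/N\le2/n .
\]
By Observation 1, for every phrase $[s,t]$ except the last, the interval $[s,t+1]$ contains a defect. Each position lies in at most two of these intervals, so there are at most $2D_N+1$ phrases. By Observation 2 with $L=n$, the number of bits sent is at most
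\[
\beta n+(2D_N+1)K_n+\gamma N/n .
\]
Dividing by $N$ and letting $N\to\infty$ proves our principal result.

\noindent\textbf{Result 3:} For every irrational rotation, coding arc, starting point and window size $n$,
\[
\rho_{SW}\le\frac{4K_n+\gamma}{n}=O\Big(\frac{\log n}{n}\Big).
\]
The implied constant depends only on $\gamma$.

Next consider any stationary ergodic process. Fix an integer $L\ge1$, put $h=\lfloor L/2\rfloor$, and attach to each position $i$ the interval $J_i=[i-h+1,\,i-h+L]$. Let $U_N$ count the $i\in[1,N]$ for which $J_i$ is unmatched. By the ergodic theorem, $U_N/N\to P(R_L>n)$ almost surely.

Call a phrase \emph{short} if its length is at most $h$. If $i$ lies in a short phrase $[s,t]$ other than the last phrase, then $J_i$ contains $[s,t+1]$, so $J_i$ is unmatched by Observation 1. The short phrases therefore cover at most $U_N+h$ positions, and they cost at most $\beta+1$ bits per position. There are at most $2N/L$ other phrases, and by Observation 2 they cost at most $(2K_L+\gamma)N/L$ bits in total. Hence, almost surely,
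\begin{equation}\label{SW}
\rho_{SW}\le\frac{2K_L+\gamma}{L}+(\beta+1)P(R_L>n).
\end{equation}
If $f\ge\log$, then $\log L_o\le f(L_o)\le(\log n)/(c+\epsilon)$, so $K_{L_o}=O(\log n)$. Taking $L=L_o$ in Eq.~(\ref{SW}) gives the general bound.

\noindent\textbf{Result 4:} For a stationary ergodic process satisfying Assumption 1 with $f(L)\ge\log L$, almost surely
\[
\rho_{SW}=O\left(\frac{\log n}{f^{-1}\big(\frac{\log n}{c+\epsilon}\big)}\right).
\]

\subsection{Necessity of the Hypotheses on the Rotation}
All the upper bounds have now been proved. Here we show that the two hypotheses discussed in Section I cannot be dropped.

\noindent\textbf{Proposition 1:} Consider an irrational rotation coded by an arc. Suppose that, for every $0<a<1$, FSLZ with $L=\lfloor n^a\rfloor$ has $\rho_{FS}=O(n^{-a}\log n)$ almost surely. Then (D) holds. In particular, $\theta$ is of type one.

\noindent\textbf{Proof of Proposition 1:} We first recall why distinct cells of large order $m$ carry distinct words~\cite[Lemma 5.1]{BP}. Let $F$ be a shorter one of the arcs $E$ and $E^c$, and take $m$ so large that any $m$ consecutive orbit points meet $F$. Two points with the same word $x_1^m$ visit $F$ together, so the short arc joining them is shorter than both $E$ and $E^c$. The symbol is then constant on any translate of this arc whose ends have the same symbol. Hence $x_1^m$ is constant on the arc, and the two points lie in one cell.

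Fix $3/4<a<1$. We claim the following for all large $m$ and $n$. If two cut points of order $m$ are at distance $\delta$, then
\begin{equation}\label{claim}
n^{-3/2}\le\delta\le\min_{1\le k\le n}\|k\theta\|
\quad\Longrightarrow\quad n^a<2m .
\end{equation}
Let $I$ be the half-open arc of length $\delta$ between these points. It is a union of cells and is disjoint from $I-k\theta$ for $1\le k\le n$, so $R_m>n$ on $I$. If $L=\lfloor n^a\rfloor\ge2m$, then $R_L>n$ on each of the disjoint arcs $I-j\theta$, $0\le j\le L-m$. By Eq.~(\ref{FS}), almost surely
\[
\rho_{FS}\ge P(R_L>n)\ge L\delta/2\ge n^{a-3/2}/4 .
\]
Since $a-3/2>-a$, this contradicts the hypothesis for large $n$. The claim follows.

Let $q<q'$ be consecutive large denominators of convergents of $\theta$. It is classical~\cite{Kh} that
\[
\min_{1\le k<q'}\|k\theta\|=\|q\theta\|>1/(2q').
\]
Applying (\ref{claim}) with $m=q+1$, $\delta=\|q\theta\|$ and $n=q'-1$ gives $q'=O(q^{1/a})$. Considering $q\le k<q'$, we obtain a $\kappa>0$ such that $\|k\theta\|\ge\kappa k^{-1/a}$ for all $k\ge1$.

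Now take $\delta=\Delta_m$ and $n=\lfloor(\kappa/\delta)^a\rfloor$. The upper bound on $\delta$ in (\ref{claim}) holds by the choice of $n$. The lower bound holds for large $m$, because $\delta\to0$ and $1/a<3/2$. Hence $n^a<2m$, which gives $1/\Delta_m=O(m^{1/a^2})$. Since $a$ can be arbitrarily close to 1, (D) follows. \hfill$\blacksquare$

\noindent\textbf{Proposition 2:} For every irrational $\theta$ there is a Borel coding set $E$ for which, almost surely, neither $\rho_{SW}$ nor $\rho_{FS}$ (with $L=\lfloor n^a\rfloor$) is $O(n^{-a}\log n)$ for any $0<a<1$.

\noindent\textbf{Proof of Proposition 2:} For $r\ge1$, choose $m_r\ge r$ such that any $m_r$ consecutive orbit points meet $B_r=[2^{-r},2^{1-r})$. Put $n_r=2^{m_r}$ and $L_r=2m_r^2$. Cut $B_r$ into finitely many arcs, so short that $n_r+L_r$ consecutive orbit points never meet one of them twice. Decide by independent fair coin tosses which arcs belong to $E$.

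Fix $y$ and $1\le k\le n_r$. At least $2m_r$ positions $i\in[1,L_r]$ correspond to visits to $B_r$. At each of them, $x_i$ is a fair bit independent of $x_{1-n_r}^{i-1}$. So $x_1^{L_r}=x_{1-k}^{L_r-k}$ with probability at most $2^{-2m_r}$. Summing over $k$ and integrating over $y$, the mean of $P(R_{L_r}\le n_r)$ over the coins is at most $2^{-r}$. We can therefore fix $E$ with $P(R_{L_r}>n_r)\to1$.

Take $n=n_r$. For large $r$ we have $L_r\le\lfloor n^a\rfloor$, so Eq.~(\ref{FS}) gives $\rho_{FS}\ge1-o(1)$. For SWLZ, an unmatched interval of length $L_r$ in $[n+1,N]$ cannot lie inside a phrase, so it contains the end of one. Each end lies in at most $L_r$ such intervals, and each phrase costs at least one bit. By the ergodic theorem,
\[
\rho_{SW}\ge\frac{P(R_{L_r}>n)}{L_r}=\frac{1-o(1)}{2(\log n)^2}.
\]
Both lower bounds contradict the rate $O(n^{-a}\log n)$. \hfill$\blacksquare$

\section{Conclusion}
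The SWLZ bounds of Jain and Bansal follow from the fact that a phrase, extended by the next symbol, has no match. For an irrational rotation coded by an arc, testing this against one shift gives the ratio $O(n^{-1}\log n)$, uniformly in the angle, the arc and the starting point. In particular, for SWLZ and arc codings, with $N\to\infty$ taken first, this answers the question on uniform convergence raised at the end of~\cite{JB}. For a general ergodic process, the same fact gives Eq.~(\ref{SW}). FSLZ is more sensitive to the arithmetic of the rotation: on arc codings, with blocks of length $\lfloor n^a\rfloor$, it attains $O(n^{-a}\log n)$ for every $0<a<1$ exactly when (D) holds.

\end{document}
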